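# Sharp confidence bounds for structural singletons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contaminated Gibbs-type priors divide the species seen once into genuine singletons, drawn from a discrete population, and structural singletons, drawn from a diffuse contaminant. We ask how much of this division the data can establish without the prior. We construct an upper confidence bound for the number of structural singletons that is valid for every population and every sample size. It is asymptotically optimal at almost every population generated by a contaminated Gibbs-type prior with discount $\sigma\in(0,1)$ and infinitely many atoms. If the sample has $G$ genuine singletons, the bound exceeds the truth by
$$(1+o(1))\,\Gamma(2-\sigma)\,G\,(4/\log G)^{1-\sigma},$$
and no valid bound achieves a smaller constant. For contaminated Pitman–Yor processes with any discount and a concentration parameter proportional to the sample size, the number 4 is replaced by an explicit larger one. For positive discount, the contamination weight can be bounded as accurately as if the contaminants were labelled if and only if $\sigma\le 1/2$.

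**Keywords:** Bayesian nonparametrics; contaminated Gibbs-type priors; honest confidence bounds; Laguerre polynomials; species sampling models; spurious singletons.

## 1. Introduction

Since the work of Fisher et al. (1943) and Good (1953), inference on species diversity has relied heavily on the species observed once. This is also the count most exposed to recording errors, because a misspelled name or a misread sequence usually produces a label that never recurs. Camerlenghi et al. (2021) model such errors by adding a diffuse component to a Gibbs-type prior (Gnedin and Pitman, 2006; De Blasi et al., 2015). Their contaminated Gibbs-type prior is $\tilde p=\beta\tilde q+(1-\beta)P_0$, with $\tilde q$ of Gibbs type and $P_0$ diffuse. They call the observations drawn from $P_0$ *structural singletons* and estimate their number, with applications to ecology, disclosure risk and language in view.

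A structural singleton looks exactly like a member of a very rare species. The posterior separates the two because the prior prescribes how many very rare species there are. We ask how many singletons can be certified as genuine when this prescription is not trusted. More precisely, we require a bound to have correct coverage for all populations, and we measure its accuracy at the populations that the prior generates.

Our answer has two parts. First, a single procedure, which uses no parameter of the prior, certifies all but a fraction $\Gamma(2-\sigma)(4/\log G)^{1-\sigma}$ of the $G$ genuine singletons. Second, this fraction cannot be reduced. There is another population, with correspondingly more contamination, whose random partition is asymptotically indistinguishable from that of the given one.

Spurious singletons have received attention in microbial ecology. Chiu and Chao (2016) estimate the genuine count from the species seen two, three and four times. Willis (2016) extrapolates a model for ratios of frequency counts and warns that the resulting inference is very unstable. Neither work gives a distribution-free guarantee or an optimality result.

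For the related problem of unseen species, moment bounds and linear programs go back to Harris (1959) and Efron and Thisted (1976). Mao and Lindsay (2007) show that inference there must be one-sided, in the sense of Donoho (1988). Logarithmic gains over plug-in methods were found by Valiant and Valiant (2011) and developed by Wu and Yang (2019) and Polyanskiy and Wu (2019), among others. Favaro and Naulet (2021) study estimation under an assumed power law. The optimality results in these papers concern worst-case rates over classes of uncontaminated populations.

Our proofs borrow two ideas from this literature. Laguerre polynomials and a multinomial central limit theorem were used for lower bounds by Valiant and Valiant (2011). Laguerre functions adapted to a gamma mixing distribution appear in Polyanskiy and Wu (2021). As far as we know, even the optimal rate for bounding the number of structural singletons has not been determined before. We obtain the rate and the exact constant at each individual population.

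## 2. Structural singletons and regular populations

A *population* is a probability measure
$$P=\sum_{j}p_j\delta_{z_j}+(1-\beta)P_0,\qquad \beta=\sum_j p_j\le 1,$$
with distinct atoms $z_j$ and diffuse $P_0$. In an i.i.d. sample of size $n$, let $M_{n,r}$ be the number of values seen $r$ times and $\bar M_n$ the number of observations drawn from $P_0$. The number of genuine singletons is $G_n=M_{n,1}-\bar M_n$. Labels are regarded as uninformative, so a *statistic* is a function of the partition induced by the sample.

**Definition 1.** A statistic $V_n$ is an *honest upper bound* for $\bar M_n$ at level $1-\alpha$ if $\mathbb P_P(\bar M_n\le V_n)\ge1-\alpha$ for every population $P$. Honest upper bounds for $1-\beta$ are defined in the same way.

There is no useful lower counterpart. If the diffuse part is replaced by $N$ equal atoms, then $\bar M_n=0$, while the change in the law of the partition vanishes as $N\to\infty$. An honest lower bound is therefore trivial with probability at least $1-\alpha$ at every population.

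We allow the population to depend on $n$. Write $\pi_r(\lambda)=e^{-\lambda}\lambda^r/r!$ and $\nu(f)=\int f\,d\nu$, and set
$$\nu_n=\sum_j\delta_{np_j},\qquad \mu_n(d\lambda)=\lambda\,\nu_n(d\lambda),\qquad \Phi_r=\nu_n(\pi_r).$$

**Definition 2.** Let $\sigma<1$ and $0\le\tau<\infty$, and let $g_n$ satisfy $\liminf\log g_n/\log n>0$. A sequence of populations is *regular of type $(\sigma,\tau)$ and size $g_n$* if the following holds. There are $\tau_n\ge0$ with $\tau_n\to\tau$ such that the measures
$$\mu_n^\circ(d\lambda)=g_n\frac{(1+\tau_n)^{1-\sigma}}{\Gamma(1-\sigma)}\lambda^{-\sigma}e^{-\tau_n\lambda}\,d\lambda$$
satisfy, for every $A>0$ and all sufficiently large $n$,
$$\big|\mu_n(x,x']-\mu_n^\circ(x,x']\big|\le \frac{g_ne^{-\tau_nx}}{(\log n)^A}+n^{1/A},\qquad 0\le x<x'\le A\log n. \tag{1}$$

The condition concerns only species with probability $O(\log n/n)$, and it does not prescribe the contamination weight. Its parameters can be read from the frequency counts. Below, $(x)_k$ denotes the rising factorial.

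**Proposition 1.** *For a regular sequence, every fixed $r\ge2$ and every $A>0$,*
$$G_n=g_n+O_{\mathbb P}\Big(\frac{g_n}{(\log n)^A}\Big),\qquad M_{n,r}=g_n\frac{(1-\sigma)_{r-1}}{r!\,(1+\tau_n)^{r-1}}+O_{\mathbb P}\Big(\frac{g_n}{(\log n)^A}\Big).$$

Thus $\tau=0$ gives a power law. For $\tau>0$ we obtain Fisher's logarithmic series when $\sigma=0$, and negative binomial counts when $\sigma<0$. Contaminated Gibbs-type priors generate all these cases.

**Proposition 2.** *Let $\beta\in(0,1]$ and $\tilde p=\beta\tilde q+(1-\beta)P_0$.*

*(i) Let $\tilde q$ be of Gibbs type with $\sigma\in(0,1)$, infinitely many atoms and $\sigma$-diversity $S_\sigma$. Almost surely, the constant sequence $\tilde p$ is regular of type $(\sigma,0)$ and size $g_n=\sigma S_\sigma(n\beta)^\sigma$.*

*(ii) Let $\tilde q=\tilde q_n$ be a Pitman–Yor process with parameters $(\sigma,\vartheta_n)$, where $\sigma<1$, and where $\vartheta_n/|\sigma|$ is an integer if $\sigma<0$. Put*
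$$g_n=n\beta\Big(\frac{\vartheta_n}{\vartheta_n+n\beta}\Big)^{1-\sigma}.$$
*Suppose that $\vartheta_n/(n\beta)\to\tau<\infty$ and that $\min(\vartheta_n,g_n)\ge n^\epsilon$ eventually, for some $\epsilon>0$. Then the sequence is almost surely regular of type $(\sigma,\tau)$ and size $g_n$.*

The two propositions are proved in Sections A.2 and A.3 of the Appendix.

## 3. Confidence bounds and asymptotic optimality

The procedure deletes as many singletons as it can while the remaining counts still fit a mixture of Poisson distributions.

**Definition 3.** Let $U_n$ be the largest $m\in\{0,\dots,M_{n,1}\}$ for which some positive measure $\nu$ on $(0,\infty)$ satisfies
$$\Big|\sqrt{\nu(\pi_r)}-\sqrt{M_{n,r}-m\mathbf 1_{\{r=1\}}}\Big|\le\frac{4r^{3/2}}{\sqrt\alpha}\qquad\text{for all }r\ge1. \tag{2}$$
Set $U_n=0$ if there is no such $m$.

For each $m$, the constraints are equivalent to linear inequalities in $\nu$. To describe the accuracy of $U_n$ along a regular sequence, define
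$$\Delta_n=\Gamma(2-\sigma)\,g_n\left(\frac{4}{\log g_n}\cdot\frac{\operatorname{artanh}s}{s}\right)^{1-\sigma},\qquad s=\sqrt{\frac{\tau}{1+\tau}}, \tag{3}$$
where $\operatorname{artanh}(s)/s=1$ at $s=0$.

**Theorem 1.** *For every $n$ and $\alpha\in(0,1)$, $U_n$ is an honest upper bound for $\bar M_n$ at level $1-\alpha$. If the populations $P_n$ are regular and $\alpha=\alpha_n$ satisfies $\log(1/\alpha_n)=o(\log n)$, then, for every $\delta>0$,*
$$\mathbb P_{P_n}\big(U_n\le\bar M_n+(1+\delta)\Delta_n\big)\to1 .$$

The proof is in Section A.4. The next theorem shows that the excess $\Delta_n$ is unavoidable, even for a bound designed with the particular population in mind.

**Theorem 2.** *Let $P_n$ be regular, with discrete mass $\beta_n$, and let $\delta\in(0,1)$. There are populations $P_n'$, with discrete mass $\beta_n'$, such that:*

*(i) $n(\beta_n-\beta_n')\ge(1-\delta)\Delta_n$ for all large $n$;*

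*(ii) the total variation distance between the laws of the sample partition under $P_n$ and under $P_n'$ tends to zero;*

*(iii) uniformly over all statistics $V_n$,*
$$\mathbb P_{P_n}\big(V_n\ge\bar M_n+(1-\delta)\Delta_n\big)\ \ge\ \mathbb P_{P_n'}\big(V_n\ge\bar M_n\big)-o(1).$$

*In particular, every honest upper bound at level $1-\alpha$ exceeds $\bar M_n$ by at least $(1-\delta)\Delta_n$ with probability at least $1-\alpha-o(1)$ under $P_n$.*

The proof is in Section A.5. If $\alpha_n\to0$ and $\log(1/\alpha_n)=o(\log n)$, the two theorems give
$$\frac{U_n-\bar M_n}{\Delta_n}\to1\quad\text{in probability}. \tag{4}$$

The constant has the following origin. Contamination acts as an atom of $\mu_n$ at zero. The data resolve about $2d$ coefficients of $\mu_n$ in a suitable Laguerre basis, with $d$ proportional to $\log g_n$. The largest atom at zero compatible with these coefficients is a value of the Christoffel function. The extremal polynomial for this function proves Theorem 1, and the associated quadrature rule proves Theorem 2.

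**Example 1 (contaminated Gibbs-type priors).** In the setting of Proposition 2(i), almost surely,
$$\Delta_n\sim4^{1-\sigma}\,\Gamma(2-\sigma)\,S_\sigma\,\frac{(\sigma\beta n)^\sigma}{(\log n)^{1-\sigma}} . \tag{5}$$
For comparison, the Cauchy–Schwarz inequality suggests $2M_{n,2}^2/(3M_{n,3})$ as a lower bound for $G_n$, and this is the starting point of Chiu and Chao (2016). By Proposition 1, it leaves a fraction $1/(2-\sigma)>1/2$ of the genuine singletons uncertified in the limit. The fraction left by $U_n$ tends to zero.

**Example 2 (contaminated Pitman–Yor process).** In the setting of Proposition 2(ii), $s^2$ is the limit of $\vartheta_n/(\vartheta_n+n\beta)$. For a contaminated Dirichlet process with $\vartheta_n=n^b$ and $0<b<1$, the uncertified fraction is asymptotically $4/\log\vartheta_n$. For $\vartheta_n=n\beta$ it is $4\sqrt2\log(1+\sqrt2)/\log n$. The constant therefore depends on the decay of the higher frequency counts as well as on $\sigma$.

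## 4. The contamination weight and posterior bounds

If the contaminants were labelled, one would bound $1-\beta$ by applying the Clopper–Pearson limit to $\bar M_n\sim\mathrm{Binom}(n,1-\beta)$. We apply it to $U_n$ instead. Fix $\alpha\in(0,1)$ and compute $U_n$ with error probability $\alpha_n=\alpha/(2+\log n)$. Let $W_n$ be the Clopper–Pearson upper limit for $U_n$ successes in $n$ trials, with error probability $\alpha-\alpha_n$. Write $z_{1-\alpha}$ for the standard normal quantile.

**Corollary 1.** *The statistic $W_n$ is an honest upper bound for $1-\beta$ at level $1-\alpha$. At almost every population in Proposition 2(i), the following hold.*

*(i) If $\beta<1$ and $\sigma\le1/2$, then*
$$W_n=\frac{\bar M_n}{n}+z_{1-\alpha}\sqrt{\frac{\beta(1-\beta)}{n}}+o_{\mathbb P}(n^{-1/2}).$$

*(ii) If $\beta=1$ or $\sigma>1/2$, then $n\{W_n-(1-\beta)\}/\Delta_n\to1$ in probability. For each $\delta\in(0,1)$, every honest upper bound at level $1-\alpha$ exceeds $1-\beta$ by at least $(1-\delta)\Delta_n/n$ with probability at least $1-\alpha-o(1)$.*

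For $\sigma>1/2$, the best distribution-free rate is thus $(n\log n)^{-(1-\sigma)}$. At $\sigma=1/2$ the logarithm decides the outcome. Treating all singletons as contaminants costs a term of order $n^{-1/2}$, whereas the cost of using $U_n$ is of smaller order.

Posterior bounds are more precise than any honest bound can be, and their coverage suffers accordingly.

**Corollary 2.** *Consider a prior as in Proposition 2(i), with $\beta\in(0,1]$ fixed or random. Let $V_n$ be a posterior quantile of $\bar M_n$ given the partition, of fixed order in $(0,1)$. Then $(V_n-\bar M_n)/\Delta_n\to0$ in probability under the Bayesian model, and*
$$\inf_P\mathbb P_P(\bar M_n\le V_n)\to0.$$

The loss of coverage already occurs at the populations of Theorem 2, so checking the fit of the model cannot prevent it. Both corollaries are proved in Section A.6.

## 5. Discussion

The data alone can certify almost all genuine singletons, but the uncertified fraction decreases very slowly. For $\sigma=1/2$ and a million genuine singletons, formula (3) gives about 48%. For the Ranidae data, Camerlenghi et al. (2021) report $\sigma\approx0.1$ and attribute about 226 of 296 singletons to contamination, with posterior standard deviation about 12. Inserting the remaining 70 in (3), with $\tau=0$, gives about 91%.

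These figures evaluate a first-order formula and are not finite-sample guarantees. They suggest that, in samples of this size, most of the precision of the posterior comes from the assumed form of the population.

We have not tuned the tolerances in (2) for small samples. The optimality theorems require polynomially many genuine singletons, which excludes a Dirichlet process with fixed concentration. They also leave aside the information carried by the labels when the contaminant and base measures are known to differ.

## A. Proofs

### A.1 Preliminary results

Write $a=1-\sigma$, $g=g_n$ and $\ell=\log g$. The positive constants $C$ and $\epsilon$ do not depend on $n$ and may change from line to line. Since $\mu_n$ has mass at most $n$, condition (1) on $(0,1]$ gives $g=O(n)$. Hence $\ell\asymp\log n$.

Define $u_0\ge0$ by $\cosh^2u_0=1+\tau$. Then $s=\tanh u_0$, and
$$\Delta_n=\Gamma(1+a)\,g\,\lim_{u\downarrow u_0}\Big(\frac{4u}{\ell\tanh u}\Big)^a. \tag{6}$$
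Let $\tilde M_r$ be the number of atoms of the population seen exactly $r$ times. Thus $\tilde M_1=G_n$, and $\tilde M_r=M_{n,r}$ for $r\ge2$.

**Lemma 1.** *For every population and all $n,r\ge1$,* $\ \mathbb E\big(\sqrt{\tilde M_r}-\sqrt{\Phi_r}\big)^2\le8r$.

*Proof.* Let $N_i$ be the count of atom $i$. Put $h_i=\mathbb P(N_i=r)$ and, for $i\ne j$, $h_{ij}=\mathbb P(N_i=N_j=r)$. The multinomial formula and the inequality $1-p_i-p_j\le(1-p_i)(1-p_j)$ give
$$h_ih_j\ge h_{ij}(1-p_i)^r(1-p_j)^r\ge h_{ij}\{1-r(p_i+p_j)\}.$$
Hence $h_{ij}-h_ih_j\le r(p_ih_j+p_jh_i)$. Summing gives $\operatorname{Var}\tilde M_r\le(2r+1)\mathbb E\tilde M_r$, and therefore
$$\mathbb E\Big(\sqrt{\tilde M_r}-\sqrt{\mathbb E\tilde M_r}\Big)^2\le2r+1.$$
The total variation distance between $\mathrm{Binom}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). So $|\mathbb E\tilde M_r-\Phi_r|\le1$, and the expectation in the lemma is at most $2(2r+1)+2\le8r$. ∎

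**Lemma 2.** *Consider a regular sequence, and let $\Lambda=O(\ell)$. Uniformly over $C^1$ functions with $|\phi|+|\phi'|\le\ell^C\min(e^{\tau_n\lambda},g^{1-\epsilon})$ on $[0,\Lambda]$,*
$$\int_{(0,\Lambda]}\phi\,d(\mu_n-\mu_n^\circ)=O(g\ell^{-A})\qquad\text{for every }A>0.$$

*Proof.* Put $E(x)=(\mu_n-\mu_n^\circ)(x,\Lambda]$. The integral equals $\phi(0)E(0)+\int_0^\Lambda\phi'(x)E(x)\,dx$. By (1), it is $O\{\ell^{C+1}(g\ell^{-A'}+n^{1/A'}g^{1-\epsilon})\}$ for arbitrarily large $A'$. ∎

We use standard properties of the Laguerre polynomials $L_k^{(b)}$ (Szegő, 1975, Sections 5.1 and 7.21). The polynomials $L_k=L_k^{(0)}$ are orthonormal for $e^{-x}dx$. They satisfy $L_k'=-\sum_{j<k}L_j$ and $|L_k(x)|\le e^{x/2}$ for $x\ge0$. For $\rho>0$, the functions $\psi_k(\lambda)=e^{-\rho\lambda}L_k(2\rho\lambda)$ are thus bounded by one and orthonormal for $2\rho\,d\lambda$. Their generating function is
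$$\sum_{k\ge0}y^k\psi_k(\lambda)=\frac1{1-y}\exp\Big(-\rho\lambda\,\frac{1+y}{1-y}\Big),\qquad|y|<1. \tag{7}$$

**Lemma 3.** *For a real polynomial $Q$ of degree at most $d$, where $d\ge1$, put $f(x)=Q(x)^2e^{-x}$ and $\|Q\|^2=\Gamma(a)^{-1}\int_0^\infty f(x)x^{a-1}dx$.*

*(a) The minimum of $\|Q\|^2$ subject to $Q(0)=1$ is $d!/(a+1)_d\sim\Gamma(1+a)d^{-a}$.*

*(b) $\sup_{x\ge0}(|f|+|f'|)+\int_0^\infty f\,dx\le Cd^C\|Q\|^2$.*

*(c) For fixed $B>4$, $\int_{Bd}^\infty f(x)x^{a-1}dx=o(\|Q\|^2)$ uniformly in $Q$ as $d\to\infty$.*

*Proof.* The polynomials $L_k^{(a-1)}$ are orthogonal for $\|\cdot\|$, with $\|L_k^{(a-1)}\|^2=L_k^{(a-1)}(0)=(a)_k/k!$. By the Cauchy–Schwarz inequality, the minimum in (a) is the reciprocal of $\sum_{k\le d}(a)_k/k!=(a+1)_d/d!$.

Next,
$$L_k^{(a-1)}=\sum_{j\le k}\frac{(a-1)_{k-j}}{(k-j)!}L_j.$$
So the coefficients of $Q$ in the basis $(L_j)$ are bounded by $Cd^C\|Q\|$. Part (b) follows from the properties of $L_j$ listed above.

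Finally, the three-term recurrence for the normalized $L_k^{(a-1)}$ has coefficients of absolute values $\sqrt{(k+1)(k+a)}$, $2k+a$ and $\sqrt{k(k+a-1)}$. Hence $\|xQ\|\le(4d+2a)\|Q\|$. Iterate this inequality $j=\lfloor\sqrt d\rfloor$ times and use Markov's inequality. The integral in (c) is then at most
$$\Gamma(a)\Big(\frac{4d+4j+2a}{Bd}\Big)^{2j}\|Q\|^2=o(\|Q\|^2).\qquad∎$$

### A.2 Proof of Proposition 1

We have $\Phi_r=\mu_n(\pi_{r-1})/r$ and
$$\frac{\mu_n^\circ(\pi_{r-1})}{r}=g\,\frac{(a)_{r-1}}{r!\,(1+\tau_n)^{r-1}}.$$
For fixed $r$ and a large constant $K$, the region $\lambda>K\ell$ contributes $o(1)$ to both integrals. Lemma 2 controls their difference on $(0,K\ell]$, and Lemma 1 gives $\tilde M_r-\Phi_r=O_{\mathbb P}(\sqrt g)$. ∎

### A.3 Proof of Proposition 2

(i) We claim that the weights $q_j$ of $\tilde q$ almost surely satisfy, for some random $c>0$,
$$\#\{j:q_j>x\}=cx^{-\sigma}+O(x^{-2\sigma/3}),\qquad x\downarrow0. \tag{8}$$
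Let $\mathrm{PK}(t)$ be the law of the normalized jumps of a $\sigma$-stable subordinator on $[0,1]$, given that their sum is $t$. The law of the weights is a mixture of the laws $\mathrm{PK}(t)$ (Gnedin and Pitman, 2006, Theorem 12).

A unit Poisson process satisfies $N(x)=x+O(x^{2/3})$ almost surely as $x\to\infty$. So (8) holds under $\mathrm{PK}(t)$ for almost every $t$. For any $t$, deleting a size-biased weight and renormalizing gives a mixture of the laws $\mathrm{PK}(t')$ with an absolutely continuous mixing distribution (Perman et al., 1992). Property (8) is unaffected by this operation, so it holds for every $t$.

Moreover, $c=S_\sigma/\Gamma(1-\sigma)$ (Pitman, 2006, Lemma 3.11). Integrating (8), we obtain, for $x\le n\beta$,
$$\mu_n(0,x]=\int_0^x\nu_n(x',x]\,dx'=\frac{\sigma S_\sigma(n\beta)^\sigma}{\Gamma(1+a)}x^a+O\big(n^{2\sigma/3}x^{1-2\sigma/3}\big).$$
This implies (1) with $\tau_n=0$.

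(ii) The weights can be written as $J_j/T$, with $T=\sum_jJ_j\sim\mathrm{Gamma}(\vartheta_n)$. Given a variable $\xi$, the points $J_j$ have mean measure $\xi x^{-1-\sigma}e^{-x}dx/\Gamma(a)$, and they are generated as follows.

- If $\sigma>0$, they form a Poisson process and $\xi/\sigma\sim\mathrm{Gamma}(\vartheta_n/\sigma)$ (Pitman and Yor, 1997, Proposition 21).
- If $\sigma=0$, they form a Poisson process and $\xi=\vartheta_n$.
- If $\sigma<0$, they are $\vartheta_n/|\sigma|$ independent $\mathrm{Gamma}(|\sigma|)$ variables and $\xi=\vartheta_n$.

Put $\tau_n=\vartheta_n/(n\beta)$, $\hat\tau=T/(n\beta)$ and $b=2\tau_n\log^2n$. For an interval $I$, let $S(I)=\sum_jJ_j\mathbf 1_{\{J_j\in I\}}$ and $m(I)=\mathbb E[S(I)\mid\xi]$.

With probability $1-O(n^{-2})$, both $\xi/\vartheta_n$ and $T/\vartheta_n$ equal $1+O(\vartheta_n^{-1/3})$, and
$$|S(I)-m(I)|\le C\big\{\sqrt{b\,m(I)\log n}+b\log n\big\}\quad\text{for all intervals }I\subset(0,b].$$
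To obtain the last inequality, divide $(0,b]$ into polynomially many cells of $m$-mass at most $b$. Apply Bernstein's inequality to every union of consecutive cells, and extend to all intervals by monotonicity.

Now $\mu_n(I)=S(\hat\tau I)/\hat\tau$. On $(0,\log^2n]$, the measure $I\mapsto m(\hat\tau I)/\hat\tau$ has density $1+O(n^{-\epsilon})$ with respect to $\mu_n^\circ$. Hence, for intervals in this range,
$$|\mu_n(I)-\mu_n^\circ(I)|\le C\Big\{n^{-\epsilon}\mu_n^\circ(I)+\sqrt{\mu_n^\circ(I)\log^3n}+\log^3n\Big\}.$$
For any $A'$, the square root is at most $\mu_n^\circ(I)(\log n)^{-A'}+(\log n)^{A'+3}$. Also $\mu_n^\circ(x,x']\le Cg(\log n)^{2a}e^{-\tau_nx}$ in this range. Thus (1) holds almost surely, by the Borel–Cantelli lemma. ∎

### A.4 Proof of Theorem 1

By Lemma 1 and Markov's inequality, the pair $(m,\nu)=(\bar M_n,\nu_n)$ violates (2) with probability at most $(\alpha/2)\sum_rr^{-2}<\alpha$. This proves honesty. For the asymptotic claim, we integrate one nonnegative function against every feasible $\nu$.

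*Step 1: the test function.* Fix $v>u>u_0$, and fix $\gamma$ with $\sqrt{1+\tau}/\cosh u<\gamma<1$. Put
$$\rho=(1+\tau_n)\tanh u,\qquad d=\lfloor\ell/(4v)\rfloor,\qquad X=e^{2ud}\le g^{1/2-\epsilon}.$$
Let $Q$ attain the minimum in Lemma 3(a), and define
$$\phi(\lambda)=e^{(\tau_n-\rho)\lambda}Q(\rho\lambda)^2.$$
Then $\phi\ge0$, $\phi(0)=1$, and
$$\mu_n^\circ(\phi)=g(\tanh u)^{-a}\|Q\|^2\sim\Gamma(1+a)\,g\Big(\frac{4v}{\ell\tanh u}\Big)^a. \tag{9}$$

*Step 2: its Poisson coefficients.* Write $e^{-\tau_n\lambda}\phi=\sum_{k\le2d}f_k\psi_k$. Orthonormality, the bound $|\psi_k|\le1$ and Lemma 3(b) give $|f_k|\le\ell^C$. By (7),
$$\sum_ky^ke^{\tau_n\lambda}\psi_k(\lambda)=\frac1{1-y}\sum_{r\ge0}w(y)^r\pi_r(\lambda),\qquad w(y)=(1+\tau_n)\Big(1-\frac{1+y}{1-y}\tanh u\Big).$$
The map $y\mapsto(1+y)/(1-y)$ sends the circle $|y|=e^{-t}$ onto the circle with diameter $[\tanh(t/2),\coth(t/2)]$. Therefore
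$$|w(y)|=\frac{1+\tau_n}{\cosh u}\ \text{ if }|y|=e^{-u},\qquad |w(y)|\le\frac{1+\tau_n}{\cosh^2u}\ \text{ if }|y|=e^{-2u}.$$
Cauchy's estimates on these two circles show that $\phi=\sum_{r\ge0}b_r\pi_r$, where $b_0=1$ and, for large $n$,
$$|b_r|\le\ell^C\min\big\{X\gamma^r(1+\tau)^{r/2},\ X^2\gamma^{2r}\big\}. \tag{10}$$

*Step 3: the bias.* Lemma 3(b) gives $|\phi|+|\phi'|\le\ell^Ce^{\tau_n\lambda}$. Since $\phi'=\sum_r(b_{r+1}-b_r)\pi_r$, the second bound in (10) also gives
$$|\phi|+|\phi'|\le\ell^CX^2e^{-(1-\gamma^2)\lambda}.$$
For a large constant $K$, the region $\lambda>K\ell$ therefore contributes $o(1)$ to $\mu_n(\phi)$. Lemma 2 applies on $(0,K\ell]$, and so
$$\mu_n(\phi)\le\mu_n^\circ(\phi)+o(\Delta_n). \tag{11}$$

*Step 4: the sampling error.* We claim that
$$\mathcal E_n:=\sum_{r\ge1}r^4|b_{r-1}|\big(1+\sqrt{\Phi_r}\big)=O(g^{1-\epsilon}). \tag{12}$$
As $\Phi_r\le n$, the terms with $r>K\ell$ sum to $o(1)$ for large $K$, by (10).

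For $r\le K\ell$, the region $\lambda>K'\ell$ contributes $o(1)$ to $\mu_n(\pi_{r-1})$ if $K'$ is large. For $x\le K'\ell$, condition (1) gives $\mu_n(x,x+1]\le g^{o(1)}(ge^{-\tau x}+1)$. Since $e^{-\tau\lambda}\pi_{r-1}(\lambda)\le(1+\tau)^{1-r}$, summing over unit intervals yields
$$\Phi_r\le g^{o(1)}\{g(1+\tau)^{-r}+1\},\qquad r\le K\ell.$$
Using both bounds in (10), we obtain $\mathcal E_n\le g^{o(1)}(X\sqrt g+X^2)$, which proves (12).

*Step 5: conclusion.* Let $Z=\sup_rr^{-3/2}\big|\sqrt{\tilde M_r}-\sqrt{\Phi_r}\big|$. Lemma 1 gives $\mathbb EZ^2\le C$. Suppose that $m\ge\bar M_n$ and $\nu$ satisfy (2), and put $m_r=M_{n,r}-m\mathbf 1_{\{r=1\}}\le\tilde M_r$. Then
$$|\nu(\pi_r)-m_r|+|\tilde M_r-\Phi_r|\le C(\alpha^{-1}+Z^2)\,r^3\big(1+\sqrt{\Phi_r}\big).$$
We integrate $\lambda\phi(\lambda)=\sum_{r\ge1}rb_{r-1}\pi_r(\lambda)$ term by term, as (2) and (10) permit. Since $b_0=1$ and $m_1=\tilde M_1-(m-\bar M_n)$,
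$$0\le\nu(\lambda\phi)\le\mu_n(\phi)-(m-\bar M_n)+C(\alpha^{-1}+Z^2)\,\mathcal E_n.$$
By (11), (12) and $\alpha^{-1}=g^{o(1)}$, it follows that $U_n-\bar M_n\le\mu_n^\circ(\phi)+o_{\mathbb P}(\Delta_n)$. Taking $u$ and $v$ close to $u_0$ and comparing (9) with (6) completes the proof. ∎

### A.5 Proof of Theorem 2

We use two published results.

*Gauss–Radau quadrature* (Gautschi, 2004, Section 1.4). Let $\omega$ be a finite positive measure on $(0,\Lambda]$ that is not concentrated on $d$ or fewer points. There is a positive measure $\omega^*$, supported on zero and $d$ nodes in $(0,\Lambda]$, that agrees with $\omega$ on polynomials of degree at most $2d$. Its remainder formula gives $\omega^*(f)\le\omega(f)$ for smooth $f$ with $f^{(2d+1)}\ge0$.

*A multinomial central limit theorem* (Daskalakis et al., 2016, Theorem 1). Let $Y$ be a finite sum of independent random vectors with values in $\{0,e_1,\dots,e_R\}\subset\mathbb R^R$. Suppose its covariance matrix has least eigenvalue $\kappa>0$. Then $Y$ is within total variation distance $CR^{7/2}\kappa^{-1/20}$ of the Gaussian vector with the same mean and covariance, rounded to the nearest lattice point.

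The number of summands does not enter this bound. By passing to the limit, the bound also holds for a countable sum with finite mean, and after adding an independent Poisson multiple of $e_1$.

*Step 1: Poisson sampling.* Put $n'=n+n^{2/3}$, and redefine $\nu_n$ and $\mu_n$ with $n'p_j$ in place of $np_j$. Condition (1) is preserved, with $\tau_n$ replaced by $\tau_nn/n'$ and $g_n$ by an asymptotically equivalent sequence.

In the *first experiment*, the species have independent Poisson counts with means $n'p_j$. There is also an independent Poisson number of contaminants, with mean $n'(1-\beta_n)$. We call these contaminants *flagged* and reveal them to the observer.

*Step 2: moving mass to zero.* Fix $u>u_0$ and $v\in(\tanh u,u)$, and put
$$\tau'=\sinh^2u>\tau,\qquad\rho=\sinh u\cosh u,\qquad\Lambda=\ell/\tau',\qquad d=\lceil\ell/(4v)\rceil.$$
These choices give
$$\frac{\rho\Lambda}{d}\to\frac{4v}{\tanh u}>4,\qquad e^{\tau_n\Lambda}\le g^{1-\epsilon},\qquad e^{-2ud}\le g^{-1/2-\epsilon}. \tag{13}$$

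Let $\omega$ be the restriction of $e^{(\tau_n-\rho)\lambda}\mu_n$ to $(0,\Lambda]$. By (13), Lemma 2 and Lemma 3(b,c), uniformly over polynomials $Q$ of degree at most $d$,
$$\int Q(\rho\lambda)^2\,\omega(d\lambda)=(1+o(1))\,g\,(1+\tau)^a\rho^{-a}\|Q\|^2. \tag{14}$$
In particular, $\omega$ is not concentrated on $d$ or fewer points, so $\omega^*$ exists.

Let $D=\omega^*(\{0\})$. Apply (14) to the polynomial $Q$ with $Q(0)=1$ for which $Q(\rho\lambda)$ vanishes at the $d$ positive nodes. The left side then equals $D$, so Lemma 3(a) gives
$$D\ge(1+o(1))\,\Gamma(1+a)\,g\Big(\frac{4v}{\ell\tanh u}\cdot\frac{\cosh^2u_0}{\cosh^2u}\Big)^a.$$
By (6), we can fix $u$ close to $u_0$ and $v$ close to $u$ so that $D\ge(1-\delta/2)\Delta_n$ for all large $n$.

Define
$$\mu^{(0)}=e^{(\rho-\tau')\lambda}\omega,\qquad\mu^{(1)}=e^{(\rho-\tau')\lambda}\omega^*.$$
Thus $\mu^{(0)}=e^{-(\tau'-\tau_n)\lambda}\mu_n$ on $(0,\Lambda]$, while $\mu^{(1)}$ has an atom of size $D$ at zero. The quadrature inequality for $f=e^{\rho\lambda}$ and Lemma 2 give
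$$\mu^{(1)}(e^{\tau'\lambda})\le\mu^{(0)}(e^{\tau'\lambda})\le g\ell^C. \tag{15}$$

*Step 3: the two measures nearly agree on Poisson probabilities.* Let $\eta=\mu^{(1)}-\mu^{(0)}$. The signed measure $e^{\tau'\lambda}\eta=e^{\rho\lambda}(\omega^*-\omega)$ annihilates $\psi_0,\dots,\psi_{2d}$. For $\operatorname{Re}\zeta>0$, put $y=(\zeta-\rho)/(\zeta+\rho)$, so that $|y|<1$. By (7) and (15),
$$\Big|\int e^{(\tau'-\zeta)\lambda}\,\eta(d\lambda)\Big|\le g\ell^C\,\frac{|y|^{2d+1}}{1-|y|}. \tag{16}$$

Let $|z|=|z'|=1$. We use three values of $\zeta$.

- For $\zeta=\cosh^2u-z\cosh u$, the integrand is $\sum_r(z\cosh u)^r\pi_r$. Here $y=(e^{-u}-z)/(e^u-z)$, which has modulus $e^{-u}$.
- For $\zeta=1+\cosh^2u-(z+z')\cosh u$, the integrand is $\sum_{r,k}(z\cosh u)^r(z'\cosh u)^k\pi_r\pi_k$. Here $\zeta$ is bounded and $\operatorname{Re}\zeta\ge(\cosh u-1)^2>0$, so $|y|$ is bounded away from one.
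- For $\zeta=\tau'$, the integrand is one.

Put $w_r=g(1+\tau)^{-r}$. Cauchy's estimates, together with (13), (16) and $\cosh^2u>1+\tau$, give
$$|\eta(\pi_r)|\le g^{-\epsilon}\sqrt{w_r},\qquad|\eta(\pi_r\pi_k)|\le g^{-\epsilon}\sqrt{w_rw_k},\qquad|\eta(1)|\le g^{1-\epsilon} \tag{17}$$
for all $r,k\ge0$ and all large $n$.

*Step 4: the second population.* Let $\nu^{(i)}=\lambda^{-1}\mu^{(i)}$ on $(0,\Lambda]$, for $i=0,1$. Define integer-valued measures on $(0,\Lambda]$ by
$$\hat\nu^{(i)}(x,\Lambda]=\lfloor\nu^{(i)}(x,\Lambda]\rfloor,\qquad x>0.$$
For $f\in C^1[0,\Lambda]$ with $f(0)=0$, integration by parts gives
$$|\hat\nu^{(i)}(f)-\nu^{(i)}(f)|\le\int_0^\Lambda|f'|\,d\lambda. \tag{18}$$
It also gives $\hat\nu^{(i)}(f)\le\nu^{(i)}(f)$ if $f$ is increasing. Since $\nu^{(0)}\le\nu_n$ and $\nu_n$ is integer-valued, $\hat\nu^{(0)}\le\nu_n$. So $\hat\nu^{(0)}$ describes a set of species in the first experiment.

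The *second experiment* removes these species and inserts new ones with means given by $\hat\nu^{(1)}$. It also adds an independent $\mathrm{Poisson}(D)$ number of unflagged contaminants. By (17) and (18), its total intensity is
$$n''=n'+\eta(1)+O(\Lambda)=n'+O(g^{1-\epsilon}).$$
Let $P_n'$ be the population obtained by dividing all intensities by $n''$. Then $1-\beta_n'=\{n'(1-\beta_n)+D\}/n''$, and hence
$$n(\beta_n-\beta_n')=(1+o(1))D+O(g^{1-\epsilon}).$$
This proves (i).

Fix $\tau''\in(\tau,\tau')$ and put $R=\lceil\ell/\log(1+\tau'')\rceil$. Then $w_r\ge g^\epsilon$ for $r\le R$. By (15), the probability that some removed or inserted species has a count above $R$ is at most
$$\sum_{i=0,1}\sum_{r>R}\nu^{(i)}(\pi_r)\le g\ell^C\sum_{r>R}(1+\tau')^{1-r}=o(1). \tag{19}$$

Let $Y^{(0)}\in\mathbb Z^R$ record the numbers of removed species with counts $1,\dots,R$. Let $Y^{(1)}$ do the same for the inserted species and the unflagged contaminants together. Both vectors satisfy
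$$\operatorname{Cov}(Y_r^{(i)},Y_k^{(i)})=\mathbf 1_{\{r=k\}}\mathbb EY_r^{(i)}-\hat\nu^{(i)}(\pi_r\pi_k).$$
The functions $\pi_r$ and $\pi_r\pi_k$ have total variation at most two. So (18) gives
$$\mathbb EY_r^{(i)}=\frac{\mu^{(i)}(\pi_{r-1})}{r}+O(1),\qquad\hat\nu^{(i)}(\pi_r\pi_k)=\frac{\mu^{(i)}(\pi_{r-1}\pi_k)}{r}+O(1).$$
In the first formula, the atom of $\mu^{(1)}$ at zero accounts for the unflagged contaminants. By (17) and $w_r\ge g^\epsilon$, after decreasing $\epsilon$,
$$\begin{aligned}|\mathbb EY_r^{(1)}-\mathbb EY_r^{(0)}|&\le g^{-\epsilon}\sqrt{w_r},\\ |\operatorname{Cov}(Y_r^{(1)},Y_k^{(1)})-\operatorname{Cov}(Y_r^{(0)},Y_k^{(0)})|&\le g^{-\epsilon}\sqrt{w_rw_k},\end{aligned}\qquad 1\le r,k\le R. \tag{20}$$

*Step 5: the common species mask the change.* Put $x_r=r/(1+\tau)$ and $I_r=(x_r,x_{r+1}]$, for $1\le r\le R$. Since $\tau/(1+\tau)\le\log(1+\tau)$, we have $ge^{-\tau x_r}\ge w_r\ge g^\epsilon$. Hence (1) gives $\nu_n(I_r)\ge g^{1-o(1)}e^{-\tau x_r}$, uniformly in $r\le R$.

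At most $e^{-(\tau'-\tau_n)x_1}\nu_n(I_r)+1$ of these species were removed. So a fixed positive fraction of them is common to both experiments. For $\lambda\in I_r$, Stirling's formula gives
$$\pi_r(\lambda)\ge C^{-1}r^{-1/2}e^{\tau x_r}(1+\tau)^{-r}.$$

Call a common species with mean in $I_r$ *active* if its count is $r-1$ or $r$. The expected number of active species in $I_r$ is at least $g^{-o(1)}w_r$. By Chebyshev's inequality and a union bound, with probability tending to one every $I_r$ contains at least $g^{-o(1)}w_r$ active species.

Condition on the set of active species, on the counts of all other common species, and on the number of flagged contaminants. These have the same joint law in both experiments. The active species in $I_r$ then take the values $r-1$ and $r$ independently, with odds $\lambda/r\in[(1+\tau)^{-1},2]$. Let $S\in\mathbb Z^R$ record the numbers of active species with counts $1,\dots,R$. On the event just described, for $t\in\mathbb R^R$ and $t_0=0$,
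$$\operatorname{Var}(t\cdot S)\ge g^{-o(1)}\sum_{r=1}^Rw_r(t_r-t_{r-1})^2\ge g^{-o(1)}R^{-2}\sum_{r=1}^Rw_rt_r^2.$$
The last step uses the Cauchy–Schwarz inequality and the fact that $w_r$ is nonincreasing.

The conditional covariance matrices $\Sigma_i$ of $S+Y^{(i)}$ therefore dominate $g^{-o(1)}\operatorname{diag}(w_1,\dots,w_R)$. Their least eigenvalues are at least $g^\epsilon$, while $R=O(\ell)$. By the central limit theorem stated above, each $S+Y^{(i)}$ is within $o(1)$ of its rounded Gaussian counterpart. By (20),
$$\big\|\Sigma_0^{-1/2}(\mathbb EY^{(1)}-\mathbb EY^{(0)})\big\|\to0,\qquad\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\big\|_{\mathrm{HS}}\to0,$$
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. So the Kullback–Leibler divergence between the two Gaussian laws tends to zero, and so does their total variation distance.

These bounds are uniform on the event described above. Removing the conditioning and using (19), we conclude as follows. The joint laws of the number of flagged contaminants and the frequency counts of the unflagged observations differ between the two experiments by $o(1)$ in total variation.

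*Step 6: fixed sample size.* The first experiment has at least $n$ observations with probability tending to one. By Step 5, so does the second. On this event, draw $n$ of the observations without replacement. This gives an i.i.d. sample from $P_n$ in the first experiment and from $P_n'$ in the second.

The same randomization is applied in both cases. Hence the joint laws of the sample partition and the number $F_n$ of flagged observations in the sample differ by $o(1)$ in total variation. This proves (ii).

Under $P_n$ we have $\bar M_n=F_n$. Under $P_n'$, the difference $\bar M_n-F_n$ is $\mathrm{Binom}(n,D/n'')$, so it is at least $(1-\delta)\Delta_n$ with probability tending to one. Consequently
$$\begin{aligned}\mathbb P_{P_n'}(V_n\ge\bar M_n)&\le\mathbb P_{P_n'}\big(V_n\ge F_n+(1-\delta)\Delta_n\big)+o(1)\\&=\mathbb P_{P_n}\big(V_n\ge\bar M_n+(1-\delta)\Delta_n\big)+o(1),\end{aligned}$$
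with error terms that do not depend on $V_n$. This proves (iii). ∎

### A.6 Proofs of Corollaries 1 and 2

Let $B_n(m)$ be the Clopper–Pearson limit used to define $W_n=B_n(U_n)$. It is increasing in $m$, so
$$\mathbb P(W_n<1-\beta)\le\mathbb P(U_n<\bar M_n)+\mathbb P\big(B_n(\bar M_n)<1-\beta\big)\le\alpha.$$
If $m\to\infty$ and $n-m\to\infty$, the normal approximation to the binomial gives
$$nB_n(m)=m+(z_{1-\alpha}+o(1))\sqrt{m(1-m/n)}.$$
By (5), $\Delta_n/\sqrt n$ tends to zero for $\sigma\le1/2$ and to infinity for $\sigma>1/2$. When $\beta=1$, we have $\bar M_n=0$ and $\sqrt{U_n}=o_{\mathbb P}(\Delta_n)$. The expansions in Corollary 1 now follow from (4). Its lower bound follows by applying honesty at $P_n'$ and using Theorem 2(i,ii).

For Corollary 2, put
$$d_n=n^\sigma(\log n)^{\sigma-1},\qquad\hat M_n=M_{n,1}-\frac{2M_{n,2}}{1-\sigma}.$$
By Propositions 1 and 2(i) and dominated convergence, $\hat M_n-\bar M_n=o_{\mathbb P}(d_n)$ under the Bayesian model. For each $\epsilon>0$, the posterior probability of $\{|\bar M_n-\hat M_n|>\epsilon d_n\}$ therefore tends to zero in probability. Hence $V_n-\hat M_n=o_{\mathbb P}(d_n)$. Since $\Delta_n/d_n$ has an almost surely positive limit, the first claim follows.

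Finally, Theorem 2(iii) gives, for almost every realization of $\tilde p$,
$$\inf_P\mathbb P_P(\bar M_n\le V_n)\le\mathbb P_{\tilde p}\big(V_n\ge\bar M_n+\Delta_n/2\big)+o(1).$$
By the first claim, the probability on the right tends to zero in prior probability. Every subsequence thus has a further subsequence along which it tends to zero almost surely. The left side is deterministic, so it tends to zero. ∎
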